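# Tight Complexity of Continuous Memoryless Methods for Anytime-Feasible Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for bilevel optimization compute each step from derivatives at the current point and keep the lower-level gradient norm below $\varepsilon$ at every iterate. We determine how fast they can be on smooth problems whose lower level is strongly convex with condition number $\kappa$. We consider all feasibility-preserving update rules that are memoryless, continuous and coordinate-free, and that use $d\ge1$ rounds of Hessian-vector products per iteration. For fixed $\kappa$ and small tolerances with $\delta^2\le\varepsilon$, the best such rule needs
$$\Theta\big(\delta^{-2}(1+q^d/\varepsilon)\big),\qquad q=\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
iterations to bring the hypergradient estimate below $\delta$ from a worst-case feasible start. The lower bound uses Brouwer's theorem to find a slow orbit of an arbitrary rule. For fixed $d$ and $\varepsilon$ a small multiple of $\delta$, the complexity is $\Theta(\delta^{-3})$, and the sequential QCQP direction of Sharifi, Yazdandoost Hamedani and Fazlyab attains it. In the same regime, one discontinuous switch or one auxiliary vector restores the rate $\delta^{-2}$, up to a logarithm.

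## I. Introduction

We study the limits of single-loop methods for the bilevel problem
$$\min_{x\in\mathbb R^n}\ \ell(x):=f(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^m}g(x,y).\tag{BLO}$$
Write $z=(x,y)$ and $h(z)=\|\nabla_yg(z)\|^2$. A method is *anytime feasible* if all its iterates are feasible for the relaxation
$$f^\star_\varepsilon=\inf_z\ f(z)\quad\text{s.t.}\quad h(z)\le\varepsilon^2.\tag{1}$$

Sharifi, Yazdandoost Hamedani and Fazlyab [1] gave such a method. Its direction $\Delta z$ solves the quadratically constrained quadratic program
$$\min_{\Delta z}\ \tfrac12\|\Delta z+\nabla f\|^2\quad\text{s.t.}\quad\nabla h^\top\Delta z+\alpha_b(h-\varepsilon^2)\le-w\|\Delta z\|^2,\tag{QCQP}$$
where $w,\alpha_b>0$. Its step size is the first $t\in\{t_{\max},\beta t_{\max},\beta^2t_{\max},\dots\}$ that passes the two tests
$$f(z+t\Delta z)\le f(z)+\alpha_{\rm ls}\,t\,\nabla f(z)^\top\Delta z,\tag{2}$$
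$$h(z+t\Delta z)-h(z)\le\gamma\,(\varepsilon^2-h(z)),\tag{3}$$
where $\alpha_{\rm ls},\beta,\gamma\in(0,1)$. They prove an $O(1/k)$ ergodic rate for $\|\Delta z\|^2$.

This direction is a static feedback law. It is a continuous function of current derivatives, and nothing but $z$ is carried between iterations. We ask how much can be gained by designing a better law of this kind.

### A. Related Work

The method of [1] discretizes the safe gradient flow of [2], along which the mean squared hypergradient estimate decays as $O(1/t)$ uniformly in $\varepsilon$. It is related to the moving balls method [3] and was extended to several constraints in [4]. Abolfazli et al. [5] prove that another discretization reaches KKT residual $\delta$ in $O(\delta^{-3})$ iterations under a regularity condition. These results are upper bounds for particular methods.

The oracle lower bounds for smooth deterministic problems have order $\delta^{-2}$ [6], including the bilevel bound $\Omega(\kappa^{5/2}\delta^{-2})$ of Chen, Ji and Zhang [7]. Single-loop methods with auxiliary variables attain this order [8], [9]. Counting oracle calls therefore cannot explain a rate of $\delta^{-3}$. The closest lower bound about loop structure that we know is due to Ji et al. [8]. They show that one scheme, iterative differentiation with a bounded inner loop, has a nonvanishing error.

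Slow and periodic orbits are familiar for specific methods, such as steepest descent [10], the heavy-ball method [11], and normalized gradient descent in a sloped valley [12]. Lower bounds for stationary linear iterations appear in [13], and occasional long steps are known to help on clustered spectra [14]. Here the update is an arbitrary nonlinear continuous law, so its orbit cannot be computed and we find it topologically. The conclusion resembles Brockett's obstruction to continuous static stabilization [15], although we do not use that theorem. Our use of Chebyshev nodes follows Nemirovsky [16].

### B. Contributions

Under Assumptions 1–3 below, and for a worst-case feasible start, we prove the following.

1. Every continuous, memoryless, coordinate-free rule that preserves feasibility and uses $d$ rounds of products needs $\Omega(q^d/(\varepsilon\delta^2))$ iterations. This holds even when (1) is convex and $g$ is quadratic (Theorem 1).
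2. The line search (2)–(3) is discontinuous, but it does not remove the obstruction for directions built from $(\nabla f,\nabla h,h)$ that share the descent and inwardness properties of (QCQP). This needs $\beta\kappa^2\ge2$ and $8t_{\max}\delta^2\le\varepsilon\le1/(4\kappa)$ (Theorem 2).
3. A preconditioned QCQP matches the lower bound at every $d\ge1$ when $\delta^2\le\varepsilon$. For $d=1$ it is (QCQP) itself (Theorem 3 and Corollary 1).
4. The lower bound fails if either continuity or memorylessness is dropped (Proposition 1).

## II. Main Results

Put
$$r=\nabla_yg,\qquad A=\nabla^2_{yy}g,\qquad B=\nabla^2_{yx}g,\qquad J=[B\ \ A].$$
Then $h=\|r\|^2$ and $\nabla h=2J^\top r$. Let $\mathcal L=\{z:\|r(z)\|\le\varepsilon\}$. Throughout, $\kappa>1$ and $0<\varepsilon,\delta\le1/4$. We normalize the other problem constants to one.

**Assumption 1 (Upper level).** $\|\nabla f\|\le1$, and $\nabla f$ is 1-Lipschitz.

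**Assumption 2 (Lower level).** $g$ is twice continuously differentiable, $\kappa^{-1}I\preceq A\preceq I$, $\|B\|\le1$, and $J$ is 1-Lipschitz.

**Assumption 3 (Initialization).** $z^0\in\mathcal L$ and $f(z^0)-f^\star_\varepsilon\le1$.

*Remark 1.* Strong convexity is the first case listed in [1, Remark 1], and it implies the PL inequality for $h$. We do not assume that $h$ is coercive, as [1] does. Coercivity cannot hold here, because $h$ vanishes on the unbounded graph of $y^\star$. We assume uniform Lipschitz constants directly.

As in [2] and in the experiments of [1], we measure progress by the hypergradient estimate
$$F(z)=\nabla_xf-B^\top A^{-1}\nabla_yf.$$
A point is *$\delta$-stationary* if $\|F(z)\|\le\delta$. The *complexity* of a method is the supremum, over instances of all dimensions satisfying Assumptions 1–3, of the first index $k$ at which $z^k$ is $\delta$-stationary.

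The map $F$ is bounded and Lipschitz, and $\nabla\ell(x)=F(x,y^\star(x))$. Also, $y^\star$ is $\kappa$-Lipschitz and $\|y-y^\star(x)\|\le\kappa\|r(z)\|$. Hence, as in [17], there is $C_1=C_1(\kappa)$ such that
$$\|F(z)-\nabla\ell(x)\|\le C_1\varepsilon\ \text{ on }\mathcal L,\qquad\nabla\ell\text{ is }C_1\text{-Lipschitz}.\tag{4}$$
Taking $\varepsilon$ proportional to $\delta$ therefore turns $\delta$-stationarity into a guarantee for (BLO).

### A. Caveat of Measuring Progress by the Step

The solution of (QCQP) is the projection of $-\nabla f$ onto a ball that contains the origin. For fixed $w$ and $\alpha_b$, this ball has radius $O(\varepsilon)$; see (10) below. Thus $\|\Delta z\|=O(\varepsilon)$ at every feasible point, whether or not it is nearly stationary. A rate for $\|\Delta z\|$ does not control $\|F\|$ uniformly in $\varepsilon$.

One might hope to recover the rate of the continuous-time flow by letting $w$ and $\alpha_b$ depend on $\varepsilon$ or on the state. One might also treat $x$ and $y$ differently, or spend a few more Hessian-vector products. The following class allows all of these changes.

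### B. Memoryless Rules

**Definition 1.** A *memoryless rule of depth $d$* is an iteration $z^{k+1}=z^k+S(z^k)$ whose step is computed as follows, with all derivatives evaluated at the current point.

1. Start with the list $(\nabla_xf)$ of vectors in $\mathbb R^n$ and the list $(\nabla_yf,r)$ of vectors in $\mathbb R^m$.
2. In each of $d$ rounds, select finitely many vectors $x'\in\mathbb R^n$ and $y'\in\mathbb R^m$. Append the products $B^\top y'$ to the first list, and $Bx'$ and $Ay'$ to the second.
3. Select $S=(S_x,S_y)$.

Each selection is a function of the current lists alone, and this function may depend on $\kappa,\varepsilon,\delta,n,m$. Selections are *coordinate-free*: applying an orthogonal matrix to each list applies the same two matrices to the selected vectors.

The rule is *admissible* if, for every $(f,g)$ satisfying Assumptions 1–2, $S$ is continuous on $\mathcal L$ and $z+S(z)\in\mathcal L$ for all $z\in\mathcal L$.

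A rule does not see $k$, the position $z$, or the values of $f$ and $g$. It need not decrease $f$, and no modulus of continuity is imposed. Every selected vector lies in the span of the corresponding list. To see this, apply the reflection that fixes that span and negates its orthogonal complement.

### C. Lower Bound via a Fixed Point

**Theorem 1.** For every admissible rule of depth $d$, there is an instance satisfying Assumptions 1–3, with $f$ convex, $g$ quadratic, $m=2d+4$ and $n=m+1$, on which
$$\|F(z^k)\|=\|\nabla\ell(x^k)\|=2\delta\qquad\text{for all }k\le\frac{q^{d+1}}{32\,\kappa\,\varepsilon\,\delta^2}.$$
The complexity of the rule is also at least $1/(16\pi\delta^2)$.

The construction gives each eigenvalue of $A$ two residual coordinates, $u_j$ and $v_j$. The upper level pushes on $u_j$ only. To advance quickly, the rule must cancel a large push by a large feedback gain, and it necessarily applies the same gain to $v_j$. The next lemma finds a state at which no $v_j$ is amplified, so the advance there is small. Its perturbation step is borrowed from fixed-point proofs of the Perron–Frobenius theorem.

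**Lemma 1 (Slow state).** Let $\mathbb B$ be the closed ball of radius $\varepsilon$ about the origin in $\mathbb R^D\times\mathbb R^D$. Let $T=(U,V):\mathbb B\to\mathbb B$ and $\xi:\mathbb B\to\mathbb R$ be continuous. Suppose that, at every $(u,v)\in\mathbb B$ with all $v_j\ne0$,
$$|\xi|\le M\Big(\sum_j\big(U_j-u_jV_j/v_j\big)^2\Big)^{1/2}.\tag{5}$$
Then there is a point of $\mathbb B$ at which $U=u$, $|V_j|=v_j$ for all $j$, and $|\xi|\le2M\varepsilon$.

*Proof.* Fix $\bar v$ with positive entries and $\|\bar v\|\le\varepsilon$. For $\eta\in(0,1)$, consider the map
$$(u,v)\mapsto(1-\eta)\,(U,|V|)+\eta\,(0,\bar v),$$
where the absolute value is taken entrywise. It maps the compact convex set $\mathbb B\cap\{v\ge0\}$ continuously into itself. By Brouwer's theorem it has a fixed point.

At that point, $u=(1-\eta)U$ and $v_j>(1-\eta)|V_j|\ge0$. Therefore $|u_jV_j/v_j|\le|U_j|$, and (5) gives $|\xi|\le2M\|U\|\le2M\varepsilon$. Any limit point of these fixed points as $\eta\to0$ has the stated properties. ∎

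We need two more ingredients. First, put $R=1/(4\delta)$ and define a convex function $\phi$ by
$$\phi(0)=0,\qquad\phi'(s)=\begin{cases}-2\delta,&s\le R,\\ \min\{0,\ s-R-2\delta\},&s\ge R.\end{cases}$$
Its derivative is 1-Lipschitz, and $\inf\phi=-\frac12-2\delta^2\ge-\frac58$.

Second, let $\chi_i$ be the Chebyshev polynomial of degree $i$ for the interval $[1/\kappa,1]$, normalized by $\chi_i(1/\kappa)=1$. On this interval $|\chi_i|\le1$, and $\chi_i$ alternates between $1$ and $-1$ at $i+1$ points. Moreover,
$$\chi_i(0)=\tfrac12(q^{-i}+q^i).$$

*Proof of Theorem 1.*

**Step 1: the instance.** Let $\sigma_0<\dots<\sigma_{d+1}$ be the alternation points of $\chi_{d+1}$, and let $L_j$ be their Lagrange basis polynomials. The sign of $L_j(0)$ is $(-1)^j=\chi_{d+1}(\sigma_j)$. Hence
$$\Lambda:=\sum_j|L_j(0)|=\chi_{d+1}(0)\le q^{-d-1}.$$
Put $\omega_j=\frac12\sqrt{|L_j(0)|/\Lambda}$, so that $\|\omega\|=\frac12$. For every polynomial $p$ of degree at most $d+1$, interpolation and the Cauchy–Schwarz inequality give
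$$p(0)^2\le\Lambda\sum_j|L_j(0)|\,p(\sigma_j)^2\le4\kappa^2\Lambda^2\sum_j\big(\sigma_j\omega_j\,p(\sigma_j)\big)^2.\tag{6}$$

Let $\Sigma=\operatorname{diag}(\sigma_j)$, $A=\operatorname{diag}(\Sigma,\Sigma)$ and $\nu=(\omega,0)\in\mathbb R^m$. Write $x=(s,\tilde x)\in\mathbb R\times\mathbb R^m$, and let $B=[\,0\ \ A^{1/2}]$, so that $BB^\top=A$. Define
$$g(z)=\tfrac12y^\top Ay+y^\top Bx,\qquad f(z)=\phi(s)+\nu^\top r(z),$$
where $r(z)=Ay+Bx$.

Since $\|\nabla f\|^2\le4\delta^2+2\|\nu\|^2<1$, Assumptions 1–2 hold. Every feasible point with $s=0$ has gap at most $\frac58+\varepsilon<1$, so it satisfies Assumption 3. Finally,
$$F(z)=\nabla\ell(x)=(\phi'(s),0).$$

**Step 2: the residual dynamics.** While $s\le R$, the data $\nabla f$, $A$ and $B$ are constant. The step is then a function of $r=(u,v)\in\mathbb R^{d+2}\times\mathbb R^{d+2}$ alone. Let $T(r)=r+JS$ be the next residual, and let $\xi(r)$ be the increment of $s$. Each $r\in\mathbb B$ is the residual of the point $(0,A^{-1}r)$. By admissibility, $T$ and $\xi$ are continuous and $T(\mathbb B)\subseteq\mathbb B$.

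Define
$$\mathcal Y_i=\{p(A)A\nu+Q(A)r:\ p,Q\text{ polynomials},\ \deg p\le i\},$$
with $p=0$ when $i=-1$. After $i$ rounds, the first list lies in $\mathbb R\nabla_xf+B^\top\mathcal Y_{i-1}$ and the second lies in $\mathcal Y_i$. This follows by induction from the span property and the identities
$$\nabla_yf=A\nu,\qquad B\nabla_xf=A\nu,\qquad BB^\top=A.$$

Consequently $S_x=a\nabla_xf+B^\top y'$ for some $a\in\mathbb R$, with $y',S_y\in\mathcal Y_d$. It follows that $\xi=-2\delta a$ and
$$JS=aA\nu+A(y'+S_y)=p(A)A\nu+Q(A)r,$$
where $\deg p\le d+1$ and $p(0)=a$. The polynomials may depend on $r$ in any way. In coordinates,
$$U_j=(1+Q(\sigma_j))\,u_j+\sigma_j\omega_j\,p(\sigma_j),\qquad V_j=(1+Q(\sigma_j))\,v_j.$$
Together with (6), this proves (5) with $M=4\kappa\Lambda\delta$.

**Step 3: the orbit.** Lemma 1 gives a residual $r^\ast$ with
$$|\xi(r^\ast)|\le8\kappa\Lambda\varepsilon\delta,\qquad T(r^\ast)=Er^\ast,$$
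where $E$ is a diagonal matrix that changes the signs of some $v$-coordinates.

Let $E$ act on both $y$ and $\tilde x$. This action fixes $\nabla f$ and commutes with the products in Definition 1. Since the rule is coordinate-free, $T(Er)=ET(r)$ and $\xi(Er)=\xi(r)$.

Start at $z^0=(0,A^{-1}r^\ast)$ and write $\xi^\ast=\xi(r^\ast)$. Until $s$ exceeds $R$, the residual alternates between $r^\ast$ and $Er^\ast$, and $s^k=k\xi^\ast$. Thus $s^k\le R$ whenever $k\le R/(8\kappa\Lambda\varepsilon\delta)$. This proves the first claim.

**Step 4: the second claim.** If $\xi^\ast\le4\pi\delta$, the same orbit has $s^k\le R$ for all $k\le1/(16\pi\delta^2)$.

Otherwise we use a periodic objective, as in [18]. Choose $\varpi\in[4\pi\delta,8\pi\delta]$ such that $\xi^\ast/\varpi$ is an integer, and replace $\phi$ by
$$-\frac{\delta\varpi}{\pi}\sin\frac{2\pi s}{\varpi}.$$
This function is bounded by $8\delta^2\le\frac12$, and its first two derivatives are bounded by $2\delta$ and $1$. Assumptions 1–3 therefore still hold. Its derivative equals $-2\delta$ at every multiple of $\xi^\ast$, so the rule follows the same orbit forever. ∎

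*Remark 2 (Stable steady states are slow).* The orbit above need not be attracting. However, suppose that $T$ is $C^1$ near a Lyapunov stable fixed point $\bar r$ in the interior of $\mathbb B$. Then $\xi(\bar r)$ obeys the same bound.

Indeed, if $\bar v_j\ne0$, then $V_j/v_j\to1$ as $r\to\bar r$. If $\bar v_j=0$, the ratio tends to $\partial V_j/\partial v_j$. This is an eigenvalue of the Jacobian of $T$, because $V_j$ vanishes on $\{v_j=0\}$, so its modulus is at most one. Passing to the limit in (5) gives $|\xi(\bar r)|\le2M\varepsilon$.

### D. Lower Bound with Line Search

Backtracking makes the step discontinuous, so it needs a separate argument.

**Definition 2.** A *direction filter* is a map $\Delta z=\Phi(\nabla f,\nabla h,h)$ that commutes with orthogonal transformations of $\mathbb R^{n+m}$. For every $(f,g)$ satisfying Assumptions 1–2, it must have the following properties on $\mathcal L$:

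1. $\Delta z$ is continuous in $z$.
2. $\nabla f^\top\Delta z\le-\|\Delta z\|^2$.
3. $\nabla h^\top\Delta z<0$ whenever $h=\varepsilon^2$ and $\Delta z\ne0$.

The solution of (QCQP) is a direction filter for all $w,\alpha_b>0$ [1]. In the next theorem, both the filter and the line search parameters may be tuned to $\kappa$, $\varepsilon$ and $\delta$.

**Theorem 2.** Suppose that $\beta\kappa^2\ge2$ and $8t_{\max}\delta^2\le\varepsilon\le1/(4\kappa)$. For every direction filter combined with the line search (2)–(3), there is an instance satisfying Assumptions 1–3, with $n=1$, $m=2$, $f$ convex and $g$ quadratic, on which
$$\|F(z^k)\|=\|\nabla\ell(x^k)\|=2\delta\qquad\text{for all }k\le\frac1{32\,\kappa\,\varepsilon\,\delta^2}.$$

*Proof.* See Appendix A. ∎

### E. Matching Upper Bound via a Preconditioned QCQP

Fix an integer $i\ge0$ and put $\tau=q^{2i}$. For $i=0$, let $P=I$. For $i\ge1$, let
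$$\Pi(t)=\frac{1-\chi_i(t)/\chi_i(0)}{t},\qquad W=\begin{bmatrix}I\\-\Pi(A)B\end{bmatrix},\qquad P=\tau I+WW^\top.$$
The polynomial $\Pi$ has degree $i-1$ and approximates $1/t$. Thus $P$ favors directions that nearly preserve $r$.

Write $\|v\|_P^2=v^\top Pv$ and $\|v\|_*^2=v^\top P^{-1}v$. Define $\Delta z$ as the solution of
$$\min_{\Delta z}\ \tfrac12\|\Delta z+P\nabla f\|_*^2\quad\text{s.t.}\quad\nabla h^\top\Delta z+\alpha_b(h-\varepsilon^2)\le-w\tau\|\Delta z\|_*^2.\tag{7}$$
For $i=0$ this is (QCQP).

**Theorem 3.** Fix $w,\alpha_b,t_{\max},\alpha_{\rm ls},\beta,\gamma$. There are $t_0,C>0$, depending only on these parameters and $\kappa$, such that the following hold whenever $\tau\ge\max\{\varepsilon,\delta^2\}$.

1. $S=t_0\Delta z$ is an admissible rule of depth $2i+1$.
2. With this constant step, or with the line search (2)–(3), the iterates are feasible, $f$ is nonincreasing, and the complexity is at most $C\tau/(\varepsilon\delta^2)$.

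*Proof.* See Appendix B. ∎

**Corollary 1.** Let $d\ge1$ and $\delta^2\le\varepsilon$. Up to factors depending only on $\kappa$, the least complexity of an admissible rule of depth $d$ is
$$\frac1{\delta^2}\Big(1+\frac{q^d}{\varepsilon}\Big).$$

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take the largest $i$ with $2i+1\le d$ and $q^{2i}\ge\varepsilon$. Then $\tau\le q^{-2}\max\{q^d,\varepsilon\}$, and Theorem 3 applies. ∎

In this range, admissible rules reach $O(\delta^{-2})$ iterations exactly when
$$d\ \ge\ \frac{\log(1/\varepsilon)-O(1)}{\log(1/q)}.$$
This is the number of Chebyshev iterations needed to solve a linear system in $A$ to relative accuracy $\varepsilon$.

### F. Necessity of Continuity and Memorylessness

**Proposition 1.** There is $c_0=c_0(\kappa)>0$ such that the following hold for $\varepsilon\le c_0\delta$.

1. A memoryless rule of depth one, which preserves $\mathcal L$ and switches between two continuous formulas, has complexity $O(\log(1/\delta)/(\varepsilon\delta))$.
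2. A continuous anytime-feasible method, which uses one round of products and stores one auxiliary vector in $\mathbb R^m$, has complexity $O(1/(\varepsilon\delta))$.

*Proof.* See Appendix C. ∎

Both methods adapt known ideas. The first is a penalty method whose inner loop is written as a switch. The second is warm-started implicit differentiation [8] with a clipped step. Table I compares the results.

| Method | Continuous | Memoryless | Depth | Iterations |
|---|---|---|---|---|
| Best admissible rule | yes | yes | fixed $d\ge1$ | $\Theta(\delta^{-3})$ |
| Method of [1], $\beta\kappa^2\ge2$ | direction only | yes | 1 | $\Theta(\delta^{-3})$ |
| Preconditioned QCQP, constant step | yes | yes | $\Theta(\log\frac1\delta)$ | $\Theta(\delta^{-2})$ |
| Switching rule | no | yes | 1 | $O(\delta^{-2}\log\frac1\delta)$ |
| Auxiliary vector | yes | no | 1 | $O(\delta^{-2})$ |

*Table I. Anytime-feasible methods for fixed $\kappa$, $\varepsilon=c_0\delta$ and $\delta\to0$.*

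## III. Conclusion

Among continuous, memoryless, coordinate-free rules of bounded depth that preserve feasibility, the QCQP direction of [1] is optimal up to a constant. Its complexity for the hypergradient estimate is $\Theta(\varepsilon^{-1}\delta^{-2})$. When $\delta^2\le\varepsilon$, each further round of Hessian-vector products improves the best order by the factor $q$, until it reaches $\delta^{-2}$.

Our lower bounds choose the feasible starting point adversarially. They do not cover a prescribed start such as $y^0=y^\star(x^0)$, randomized rules, or coordinatewise rules. We have not optimized the dependence of the prefactors on $\kappa$.

## IV. Appendix

### A. Proof of Theorem 2

Consider the instances
$$f=\phi(x)+\tfrac12y_1,\qquad g=\tfrac12(a_1y_1^2+a_2y_2^2),\qquad a_1,a_2\in[1/\kappa,1].$$
They satisfy Assumptions 1–2, and $F=\nabla\ell=\phi'(x)$. A feasible start with $x=0$ has gap at most $\frac58+\kappa\varepsilon<1$. We work in the region $x\le R$, where $f$ is affine and $\Delta z=(\Delta x,\Delta y)$ depends only on $y$.

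**Step 1: exact line search.** First take $a_1=a_2=\sqrt\beta$, so that $r=(u,v)=\sqrt\beta\,y$. Let $\bar t(r)$ be the largest $t\in[0,t_{\max}]$ satisfying (3).

We claim that $\bar t\Delta z$ is continuous on $\mathbb B$. This is clear where $\Delta z=0$, since $\bar t$ is bounded. Elsewhere, (3) is a convex inequality in $t$ with continuous coefficients, and it holds strictly for some $t\in[0,t_{\max}]$. In the interior of $\mathbb B$ we can take $t=0$. On the boundary, property 3 lets us take a small $t>0$. By convexity, strict solutions come arbitrarily close to $\bar t$, so $\bar t$ is lower semicontinuous. It is upper semicontinuous because (3) is a closed condition.

Thus $T(r)=r+\sqrt\beta\,\bar t\Delta y$ and $\xi(r)=\bar t\Delta x$ are continuous, and (3) gives $T(\mathbb B)\subseteq\mathbb B$. Since $\Phi$ commutes with orthogonal maps, its value lies in the span of $\nabla f$ and $\nabla h$:
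$$\Delta z=-a\nabla f-b\,(0,y)\qquad\text{for some }a,b\in\mathbb R.$$
For $v\ne0$ we obtain
$$\xi=2\delta\bar ta,\qquad U-uV/v=-\tfrac12\sqrt\beta\,\bar ta.$$
Lemma 1 applies with $M=4\delta/\sqrt\beta\le4\kappa\delta$. It gives a point $y$ at which the step $\bar t\Delta z$ maps $(y_1,y_2)$ to $(y_1,\pm y_2)$, and
$$|\bar t\Delta x|\le8\kappa\varepsilon\delta.\tag{8}$$

**Step 2: moving the step onto the backtracking grid.** If $\bar t=t_{\max}$, keep this instance and this point, and put $t=\bar t$.

Suppose instead that $\bar t<t_{\max}$. Then $\Delta z\ne0$ and (3) is tight at $\bar t$. The step leaves $h$ unchanged, so $h=\varepsilon^2$. By property 3, $\Delta y\ne0$ and $\bar t>0$. It follows that
$$\Delta y_1=0,\qquad\bar t\Delta y_2=-2y_2\ne0,\qquad b=2/\bar t,\qquad a=-4y_1/\bar t.$$
Property 2 now gives
$$4y_2^2/\bar t^{\,2}\le-\nabla f^\top\Delta z=4\delta^2a\le16\delta^2|y_1|/\bar t.$$
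Since $8t_{\max}\delta^2\le\varepsilon\le\|y\|$, we get $y_2^2\le\|y\|^2/2$. Equivalently, $|y_2|\le|y_1|$.

Let $t$ be the largest grid value not exceeding $\bar t$, and put $\vartheta=t/\bar t\in(\beta,1]$. Define a new instance and a new point by
$$\frac1{a_1^2}=\frac{1+(1-\vartheta)y_2^2/y_1^2}{\beta},\qquad\frac1{a_2^2}=\frac\vartheta\beta,\qquad y_j'=\frac{\beta y_j}{a_j^2}.$$
Both $a_j^{-2}$ lie in $[1,2/\beta]\subseteq[1,\kappa^2]$, so the new instance is in our family. At $y'$,
$$h=\beta\|y\|^2=\varepsilon^2,\qquad\nabla h=2\beta\,(0,y).$$
The filter receives the same data as before and returns the same $\Delta z$. Now $t\Delta y_2=-2\vartheta y_2=-2y_2'$. Hence (3) holds at $y'$ exactly for the step sizes in $[0,t]$.

**Step 3: the orbit.** In both cases we have an instance and a feasible point, with $x=0$, at which $t$ is the first grid value satisfying (3). The corresponding step preserves $y_1$ and $|y_2|$. By (8), it changes $x$ by at most $8\kappa\varepsilon\delta$.

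This step also passes (2) as long as it stays in $x\le R$, because $f$ is affine there and $\nabla f^\top\Delta z\le0$. By symmetry under $y_2\mapsto-y_2$, the same description holds at the next iterate. By induction, $x^k\le R$ for all $k\le R/(8\kappa\varepsilon\delta)$. ∎

### B. Proof of Theorem 3

Here $C$ denotes positive constants depending only on $\kappa$ and the fixed parameters. Let $z\in\mathcal L$.

**Step 1: the metric.** We show that, for every $\lambda\in\mathbb R$,
$$\begin{gathered}\|P\|\le C,\qquad\kappa^{-2}\tau I\preceq JPJ^\top\preceq6\tau I,\\ \|F\|\le C\|\nabla f+\lambda\nabla h\|_P,\qquad\|\nabla f\|_P\le C(\|F\|+\sqrt\tau).\end{gathered}\tag{9}$$

Let $W_\star=\begin{bmatrix}I\\-A^{-1}B\end{bmatrix}$ and $G=\nabla f+\lambda\nabla h$. Then $JW_\star=0$ and $W_\star^\top G=F$. Also $\kappa^{-2}I\preceq JJ^\top\preceq2I$. These facts give the first three claims when $i=0$.

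For $i\ge1$, the bound $\|\chi_i(A)\|/\chi_i(0)\le2\sqrt\tau$ gives
$$\|JW\|\le2\sqrt\tau,\qquad\|W-W_\star\|\le2\kappa\sqrt\tau.$$
The first two claims follow. So does the third, since
$$\|F\|\le\|W^\top G\|+2\kappa\sqrt\tau\|G\|\le(1+2\kappa)\|G\|_P.$$
For every $i$, the last claim follows from the first two and the identity $\nabla f=(F,0)+J^\top A^{-1}\nabla_yf$.

**Step 2: the closed form.** The constraint in (7) is the ball $\|\Delta z-c\|_*\le\rho$, where
$$c=-\frac{P\nabla h}{2w\tau},\qquad\rho^2=\|c\|_*^2+\frac{\alpha_b(\varepsilon^2-h)}{w\tau}.$$
Since $\|c\|_*^2=r^\top JPJ^\top r/(w\tau)^2$, (9) gives
$$C^{-1}\varepsilon/\sqrt\tau\le\rho\le C\varepsilon/\sqrt\tau,\qquad\|\Delta z\|_*\le2\rho.\tag{10}$$

Put $\theta=\max\{1,\|P\nabla f+c\|_*/\rho\}$ and $\lambda=(\theta-1)/(2w\tau)$. Projection onto the ball yields
$$\Delta z=c-\frac{P\nabla f+c}{\theta}=-\frac{P(\nabla f+\lambda\nabla h)}{\theta}.$$
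This expression is continuous on $\mathcal L$ and coordinate-free. It requires only $r$, $\nabla f$, $\nabla h$, $P\nabla f$ and $P\nabla h$. Computing $\nabla h$ takes one round, and applying each of $W^\top$ and $W$ takes $i$ rounds. The depth is therefore $2i+1$.

The constraint is active when $\lambda>0$. Hence
$$-\nabla f^\top\Delta z=\theta\|\Delta z\|_*^2+\lambda\nabla h^\top\Delta z\ge(\theta-\lambda w\tau)\|\Delta z\|_*^2=\tfrac{1+\theta}2\|\Delta z\|_*^2.\tag{11}$$

**Step 3: the step size.** Let $0<t\le1$. We have $r(z+t\Delta z)=r+tJ\Delta z+\zeta$ with $\|\zeta\|\le t^2\|\Delta z\|^2/2$. Therefore
$$h(z+t\Delta z)-h\le t\nabla h^\top\Delta z+t^2\Big(\varepsilon\|\Delta z\|^2+2\|J\Delta z\|^2+\tfrac12\|\Delta z\|^4\Big).$$
By (9), (10) and $\varepsilon\le\tau$,
$$\|J\Delta z\|^2\le6\tau\|\Delta z\|_*^2,\qquad\|\Delta z\|^2\le C\|\Delta z\|_*^2,\qquad\|\Delta z\|^2\le C\tau.$$
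Using the constraint in (7), we obtain
$$h(z+t\Delta z)-h\le t\alpha_b(\varepsilon^2-h)+t\tau(Ct-w)\|\Delta z\|_*^2.$$
Thus (3) holds for $t\le\min\{1,\gamma/\alpha_b,w/C\}$.

By (11), $\|\Delta z\|^2\le-C\nabla f^\top\Delta z$. The descent lemma then gives (2) for $t\le2(1-\alpha_{\rm ls})/C$. So both tests hold for all $t\le t_0$, with $t_0$ independent of $z$, $i$, $\varepsilon$ and $\delta$. This proves the first statement. It also shows that backtracking returns $t\ge\min\{t_{\max},\beta t_0\}$.

**Step 4: progress.** By (9) and (10),
$$\theta\le1+\frac{\|\nabla f\|_P}\rho\le C\,\frac{\varepsilon+\|F\|\sqrt\tau+\tau}\varepsilon.$$
Combining this with (11) and (9) gives
$$-\nabla f^\top\Delta z\ge\frac{\|\nabla f+\lambda\nabla h\|_P^2}{2\theta}\ge\frac{\varepsilon\|F\|^2}{C(\varepsilon+\|F\|\sqrt\tau+\tau)}.$$
The right side increases with $\|F\|$, and $\varepsilon+\delta\sqrt\tau+\tau\le3\tau$. By (2), each iteration with $\|F\|>\delta$ therefore lowers $f$ by at least $\varepsilon\delta^2/(C\tau)$. The total decrease is at most one, by Assumption 3. ∎

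### C. Proof of Proposition 1

Take $c_0$ small enough that $C_1\varepsilon\le\delta/8$ and $\varepsilon\le1/(6\kappa^2)$. Write $[e]=e/\max\{\|e\|,\delta/2\}$.

Suppose that $z\in\mathcal L$, $\|F(z)\|>\delta$ and $\|e-F(z)\|\le\delta/8$. Then $\|e\|\ge7\delta/8$, and (4) gives $\nabla\ell(x)^\top[e]\ge5\delta/8$. Consequently,
$$\ell(x-t[e])\le\ell(x)-t\delta/2\qquad\text{for }0<t\le\varepsilon.\tag{12}$$
Also, $\ell(x^0)-\inf\ell\le1+\kappa\varepsilon\le2$.

**The switching rule.** Put $\eta=\varepsilon/(4\kappa^2)$ and $(e_x,e_y)=\nabla f+J^\top r/\eta$. Define
$$S=\begin{cases}(0,\,-\eta e_y),&\|e_y\|>\delta/(8\kappa),\\ (-\tfrac\varepsilon2[e_x],\,0),&\text{otherwise.}\end{cases}$$
A superscript $+$ denotes a value at $z+S$.

In the first branch, $\|S\|\le\eta+\varepsilon\le2\varepsilon$. Thus
$$r^+=r-\eta Ae_y+\zeta=(I-A^2)r-\eta A\nabla_yf+\zeta,\qquad\|\zeta\|\le\varepsilon\eta\|e_y\|\le2\varepsilon^2.$$
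It follows that $\|r^+\|\le(1-\kappa^{-2})\varepsilon+\eta+2\varepsilon^2\le\varepsilon$. Moreover,
$$e_y^+=(I-A^2)e_y+A\zeta/\eta+(\nabla_yf^+-\nabla_yf)+(A^+-A)r^+/\eta.$$
Each of the last three terms has norm at most $\varepsilon\|e_y\|$. Hence $\|e_y^+\|\le(1-\frac1{2\kappa^2})\|e_y\|$. Since $\|e_y\|\le1+4\kappa^2$ on $\mathcal L$, the first branch is taken at most $O(\log(1/\delta))$ times in a row.

In the second branch, $\|r\|=\eta\|A^{-1}(e_y-\nabla_yf)\|\le\varepsilon/2$. The step has length at most $\varepsilon/2$ and $\|B\|\le1$, so it preserves feasibility. Also $\|e_x-F\|=\|B^\top A^{-1}e_y\|\le\delta/8$. By (12), this branch is taken at most $8/(\varepsilon\delta)$ times before a $\delta$-stationary point is reached. This proves the first statement.

**The auxiliary vector.** Start with $\nu^0=0$ and update simultaneously
$$\nu^+=\nu-(A\nu+\nabla_yf),\qquad y^+=y-r,\qquad x^+=x-\tfrac\varepsilon\kappa\big[\nabla_xf+B^\top\nu\big].$$
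The change in $y$ multiplies $\|r\|$ by at most $1-1/\kappa$, and the change in $x$ adds at most $\varepsilon/\kappa$. So the iterates stay in $\mathcal L$.

The map $\nu_\star=-A^{-1}\nabla_yf$ is bounded and Lipschitz, and $\|z^+-z\|\le2\varepsilon$. Hence, for some $C=C(\kappa)$,
$$\|\nu^+-\nu_\star(z^+)\|\le(1-1/\kappa)\|\nu-\nu_\star(z)\|+C\varepsilon.$$
If $c_0$ is small enough, this error stays below $\delta/8$ after $O(\log(1/\delta))$ iterations. During those iterations $\ell$ rises by at most $O(\varepsilon\log(1/\delta))=O(1)$. Afterwards, (12) applies with $e=\nabla_xf+B^\top\nu$ and $t=\varepsilon/\kappa$, which proves the second statement. ∎
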